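\documentclass[a4paper,10pt]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\ALCQI}{\mathcal{ALCQI}}
\newcommand{\ALCQ}{\mathcal{ALCQ}}
\newcommand{\ALCPI}{\mathcal{ALCPI}}
\newcommand{\ALCP}{\mathcal{ALCP}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Odd}{\mathsf{Odd}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Root}{\mathsf{Root}}

\begin{document}

\title{Computing Interpolant Circuits for Description Logic $\ALCQI$ in ExpTime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Craig interpolants for $\ALCQI$ w.r.t.\ general axioms, written as circuits, are computed in time $2^{O(n)}$ with numbers in binary. This is optimal up to the constant in the exponent. For Presburger constraints on finitely many neighbours, exponential time still suffices without inverse roles. With inverse roles the worst-case circuit size becomes doubly exponential, already for parity or for comparing two counts.
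\end{abstract}

\section{Motivation and Brief Introduction}

Ding \cite{Din07} outlined an ExpTime tableau procedure for $\ALCQI$ that does not depend on the coding of numbers. It handles the interaction of counting and inverse roles with two devices. An \emph{analytic cut} makes a node decide in advance the fillers that its successors will count. \emph{Fine-tuning} then subtracts the node from those counts.

From a calculus with analytic cuts one expects more than decisions: it should give interpolants, and with them explicit definitions. For $\mathcal{ALC}$ with inverse, transitive and functional roles, interpolants of doubly exponential size can be computed \cite{CFS13}, and exponential time suffices if subconcepts are shared \cite{JKK25}. These bounds leave qualified number restrictions open. Interpolants for $\ALCQI$ are known to exist \cite{KLWW09}, but we know of no single exponential bound on their shared representation, even for unary numbers.

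There are two obstacles. First, an interpolant has to say that exponentially many neighbours, each with exponentially many relevant properties, can be labelled so as to solve a system of inequalities. Second, the cut has to be made on the subconcepts \emph{of the interpolant}. There are exponentially many, so branching on them is doubly exponential. The second obstacle arises only when counting meets inverse roles.

We remove both. The main tool is a \emph{compressed cut}, whose cost is polynomial in the number of cut formulae and in the values of the numbers. We also prove that no such compression exists for slightly stronger counting, although satisfiability stays in ExpTime. The table gives the resulting worst-case circuit sizes of interpolants for inputs of size $n$. All upper bounds also bound the running time.

\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}\hline
 & no inverse roles & inverse roles\\ \hline
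number restrictions & $2^{\Theta(n)}$ & $2^{\Theta(n)}$\\
Presburger constraints & $2^{\Omega(n)}$ to $2^{\poly(n)}$ & $2^{2^{\Omega(n)}}$ to $2^{2^{\poly(n)}}$\\ \hline
\end{tabular}
\end{center}

\begin{definition}\emph{\textbf{(Concept Formulae)}}
A role is a role name or its inverse, with $(R^-)^-=R$. Concepts are built from $\top$ and concept names by $\neg$, $\sqcap$ and \emph{modal constraints}. In $\ALCQI$ a modal constraint is $\exists^{\geq m}R.C$ with $m\geq1$. In the Presburger logic $\ALCPI$ it is
\[\textstyle \sum_j a_j\,\#R.C_j\geq b \qquad\text{or}\qquad \sum_j a_j\,\#R.C_j\equiv b \pmod q,\]
with integer coefficients and a single role $R$. The concepts $C$ and $C_j$ are the \emph{fillers}. The fragments without inverse roles are $\ALCQ$ and $\ALCP$. We use $\bot,\sqcup,\to,\leftrightarrow,\exists^{\leq m},\exists,\forall$ as abbreviations.
\end{definition}

\begin{definition}\emph{\textbf{(Semantics)}}
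Interpretations $\I$ are as usual, and $e$ is an \emph{$R$-neighbour} of $d$ if $(d,e)\in R^\I$. At $d$, the term $\#R.C$ counts the $R$-neighbours in $C^\I$, and $\exists^{\geq m}R.C$ means $\#R.C\geq m$. For $\ALCP$ and $\ALCPI$ every element must have finitely many $R$-neighbours for each $R$. A Tbox is a finite set of inclusions $C\sqsubseteq D$.
\end{definition}

\begin{definition}\emph{\textbf{(Interpolants)}}
An \emph{interpolation problem} consists of Tboxes $\T_1,\T_2$ and concepts $C_1,C_2$ such that $\T\models C_1\sqsubseteq C_2$, where $\T=\T_1\cup\T_2$. We call $(\T_i,C_i)$ \emph{side $i$}. Let $\Sigma$ be the set of concept and role names that occur on both sides. An \emph{interpolant} is a concept $I$ of the same logic, over $\Sigma$, with $\T\models C_1\sqsubseteq I$ and $\T\models I\sqsubseteq C_2$.
\end{definition}

\begin{definition}\emph{\textbf{(Circuits)}}
The \emph{size} of an expression is its number of symbols, where a name counts $1$ and a number counts its binary length. A \emph{circuit} is a concept in which each distinct subconcept, called a \emph{gate}, is stored only once. A circuit of size $s$ unfolds to a concept of size $2^{O(s)}$.
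\end{definition}

\section{Preliminaries and Notations}

We fix an interpolation problem of size $n$. Let $\mathcal R$ be the set of roles that occur in its modal constraints. Standard facts of linear programming are used as in \cite{Sch86}.

\subsection{Successor Semantics}

A tableau that works top-down counts the successors of a node and leaves out its predecessor. This way of counting makes sense in any interpretation.

\begin{definition}\emph{\textbf{(Successor Semantics)}}
An \emph{$R$-arc} is a triple $\alpha=(d,R,e)$ with $(d,e)\in R^\I$. It starts at $d$ and ends in $e$, and its \emph{reverse} is $\bar\alpha=(e,R^-,d)$. A \emph{position} ending in $e$ is either $e$ itself or an arc ending in $e$. The \emph{continuations} of $e$ are all arcs starting at $e$. Those of an arc $\alpha$ ending in $e$ are all arcs starting at $e$ except $\bar\alpha$.

For a position $\pi$ we define $\pi\Vdash C$ as follows. Concept names are evaluated at the end of $\pi$, Boolean operators are read as usual, and $\#S.C$ counts the $S$-continuations $\beta$ of $\pi$ with $\beta\Vdash C$.
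\end{definition}

If $C$ has no inverse roles, then $d\Vdash C$ iff $d\in C^\I$. In general the two differ. For example, $d\Vdash\exists R.\forall R^-.A$ iff $d$ is an instance of
\[(A\sqcap\exists R.\forall R^-.A)\sqcup(\neg A\sqcap\exists R.\exists^{\leq1}R^-.\neg A).\]
This is a cut on $A$ followed by fine-tuning.

\subsection{Types and Contexts}

An \emph{$i$-type} is a set $t$ of subconcepts of side $i$ that respects $\top$, $\neg$, $\sqcap$ and the inclusions of $\T_i$. For a role $S$, list the fillers $F_1,\dots,F_\lambda$ of the constraints on $S$ on side $i$, one for each term. Let $v_S(t)\in\{0,1\}^\lambda$ record which of them are in $t$. A vector $x$ \emph{fits} $(t,S)$ if setting $\#S.F_j=x_j$ makes exactly those constraints on $S$ true that are in $t$.

An \emph{offset} $o$ assigns such a $0/1$-vector $o_S$ to each role $S$. The offset $o[t,S]$ has the value $v_{S^-}(t)$ at $S^-$ and is zero elsewhere. It is the contribution of a node of type $t$ to the counts of its $S$-successors, and corresponds to the cut-set of \cite{Din07}.

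A \emph{joint type} is a pair of a $1$-type and a $2$-type that agree on the concept names in $\Sigma$. The notions above extend to joint types by concatenating vectors. In a model of $\T$, an element $e$ has a joint type $\tp(e)=(\tp_1(e),\tp_2(e))$. A position $\pi$ has a joint offset $o_\pi=(o^1_\pi,o^2_\pi)$, which is $0$ for an element and $o[\tp(d),R]$ for an arc $(d,R,e)$.

\begin{definition}\emph{\textbf{(Good Contexts)}}
A \emph{context} is a pair $(u,o)$ of a joint type and a joint offset. Every context is \emph{$0$-good}. It is \emph{$(k+1)$-good} if for each $S\in\mathcal R$ there is a family $(u_j)_j$ of joint types such that
\begin{itemize}
\item every $(u_j,o[u,S])$ is $k$-good, and
\item $o_S+\sum_j v_S(u_j)$ fits $(u,S)$.
\end{itemize}
For the Presburger logics the family must be finite. Let $K=2^{O(n)}$ be the number of contexts. The sets of $k$-good contexts decrease with $k$, so they are constant from $k=K$ on. We call the $K$-good contexts \emph{good}.
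\end{definition}

\begin{lemma}\label{lem:real}\emph{\textbf{(Realisation)}}
(a) In a model of $\T$, the context $(\tp(e),o_\pi)$ is good for every position $\pi$ ending in $e$.
(b) If $(u,0)$ is good, then $u=\tp(e)$ for an element $e$ of some model of $\T$.
(c) The good contexts can be computed in time $2^{O(n)}$ for $\ALCQI$ and in time $2^{\poly(n)}$ for $\ALCPI$.
\end{lemma}

\begin{proof}
(a) Use induction on $k$. As the family for $S$, take the types of the ends of the $S$-continuations of $\pi$. The offset accounts for the omitted arc.

(b) Build a tree from the root $(u,0)$. A node with a good context $(u',o)$ gets an $S$-child with context $(u_j,o[u',S])$ for each member of its family for $S$. Read the concept names off the types. The $S$-neighbours of a node are its $S$-children, together with its parent if it is an $S^-$-child. Their vectors add up to $o_S+\sum_j v_S(u_j)$. By induction on concepts, a subconcept of side $i$ holds at a node iff it is in the $i$-type of that node.

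(c) For constraints $\exists^{\geq m_j}S.F_j$ we may cap coordinate $j$ at $m_j$. The existence of a family is then a reachability question among $\prod_j(m_j+1)\leq2^n$ vectors. For $\ALCPI$, a sum of vectors from a set $X\subseteq\{0,1\}^\lambda$ is a non-negative integer combination of $O(\lambda\log(2\lambda))$ members of $X$ \cite{ES06}. Try all such supports, and decide for each an existential Presburger sentence of polynomial size. \qed
\end{proof}

We write $\Theta$ for the set of $1$-types realised in models of $\T$. It is obtained from the good contexts by Lemma~\ref{lem:real}.

\subsection{Fingerprints}

Let $\Pi(L,B)$ be the set of the first $LB^2$ primes. They are bounded by a polynomial in $L$ and $B$. We use a familiar fact \cite{FKS84}.

\begin{lemma}\label{lem:hash}
Any $B$ or fewer distinct natural numbers below $2^L$ are distinct modulo some $p\in\Pi(L,B)$.
\end{lemma}

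\begin{proof}
The product of their differences is below $2^{LB^2}$, so it has fewer than $LB^2$ prime factors. \qed
\end{proof}

Read the truth values of $L$ given concepts as the bits of a number. The statement that this number is $a$ modulo $p$ is a Boolean combination $H_{p,a}$ of the concepts, with $O(Lp)$ gates.

The next lemma holds in both semantics. The \emph{items} are the $S$-neighbours of the current element in the ordinary semantics, and the $S$-continuations of the current position in the successor semantics. There may be infinitely many items.

\begin{lemma}\label{lem:sel}\emph{\textbf{(Selection)}}
Let $S$ be a role, $M$ a concept, $B\geq1$, and $\mathfrak G$ a subset of a finite commutative monoid $\mathfrak M$. Let $\Lambda$ be a finite set of labels, where label $\ell$ has a concept $P_\ell$, a \emph{guard} concept $U_\ell$ and a weight in $\mathfrak M$. In time $\poly(|\Lambda|,B,|\mathfrak M|)$ one can build on top of these concepts a circuit that says the following.
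\begin{quote}
There is a set $Y$ of at most $B$ items, containing all items that satisfy $M$, and a labelling of $Y$ with total weight in $\mathfrak G$, such that every item labelled $\ell$ satisfies $P_\ell$ and the guards of all used labels hold here.
\end{quote}
The new gates are Boolean, or number restrictions on $S$ with numbers at most $B+1$.
\end{lemma}

\begin{proof}
The \emph{profile} of an item is the list of truth values of $M$ and all $P_\ell$. Form the concepts $H_{p,a}$ over profiles, for $p\in\Pi(|\Lambda|+1,B)$. The \emph{cells} of $p$ are the concepts $H_{p,a}\sqcap M$ and $H_{p,a}\sqcap\neg M$ for $a<p$. They partition the items.

A \emph{plan} chooses $p$ and, for each cell $Z$, a list of $n_Z\geq0$ labels. We require $\sum_Z n_Z\leq B$ and total weight in $\mathfrak G$. The plan is \emph{met} if
\begin{itemize}
\item $U_\ell\sqcap\exists^{\geq n_Z}S.(Z\sqcap P_\ell)$ holds for each cell $Z$ and each $\ell$ in its list, and
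\item $\exists^{\leq n_Z}S.Z$ holds for each cell $Z=H_{p,a}\sqcap M$.
\end{itemize}
Suppose a plan is met. In a cell $Z$ each listed label has at least $n_Z$ candidates, so we can pick distinct items for the labels one by one. In a cell inside $M$ this uses up all items. So $Y$ exists.

Conversely, given $Y$, choose $p$ that separates the distinct profiles in $Y$, and list for each cell the labels used in it. The members of $Y$ in one cell have the same profile. Hence each of them satisfies $P_\ell$ for every listed $\ell$, and the plan is met.

Plans are the source-to-sink paths in an acyclic graph of polynomial size. A vertex records $p$, the current cell $Z$, the number $n_Z$, the number of labels still to be listed for $Z$, and the number and total weight of all labels so far. The edges carry the tests above. The existence of a path on which all tests succeed is expressed with a constant number of gates per edge and vertex. \qed
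\end{proof}

Unless stated otherwise, the guards are $\top$ and $M$ is $\bot$.

\section{The Interpolation Procedure for $\ALCQI$}

The procedure first computes $\Theta$. It then builds a circuit $J$ that interpolates when read in the successor semantics. Finally it translates $J$ into a circuit $J^\circ$ for the ordinary semantics. If the input has no inverse roles, the last step is skipped.

\subsection{The Interpolant in the Successor Semantics}

Let $t$ be a $1$-type, $o$ an offset for side $1$, and $S$ a role with $\lambda$ fillers on side $1$. Let a concept $P_w$ be given for each $w\in\{0,1\}^\lambda$. We need a concept $\Split(S,t,o,(P_w)_w)$ with this meaning in the successor semantics:
\begin{quote}
Each $S$-continuation can be given a label $w$ such that it satisfies $P_w$, in such a way that $o_S$ plus the sum of all labels fits $(t,S)$.
\end{quote}
For $\lambda=0$ this is a value restriction, so assume $\lambda\geq1$.

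\begin{lemma}\label{lem:split}
For $\ALCQI$, the concept $\Split$ can be built on top of the $P_w$ in time $2^{O(n)}$, with numbers at most $2^n+1$.
\end{lemma}

\begin{proof}
Coordinate $j$ belongs to a constraint $\exists^{\geq m_j}S.F_j$. Call $j$ positive if this constraint is in $t$, and negative otherwise. Call $w$ \emph{free} if it is $0$ in all negative coordinates. Apply Lemma~\ref{lem:sel} with the labels $w$, with $B=\sum_j m_j$, and with $M=\neg\bigsqcup_{w\text{ free}}P_w$. The weight of $w$ is $w$ itself, addition is capped at $m_j$ in coordinate $j$, and $\mathfrak G$ consists of the $x$ for which $o_S+x$ fits $(t,S)$.

Given a labelling of all continuations, put into $Y$ those with a non-free label. There are fewer than $m_j$ of these for each negative $j$. For each positive $j$ add $m_j$ continuations whose label is $1$ at $j$, or all of them if there are fewer. Then $|Y|\leq B$, the set $Y$ contains all continuations satisfying $M$, and the capped sum is unchanged.

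Conversely, given $Y$, all other continuations can take free labels. This leaves the negative coordinates unchanged and does not decrease the positive ones. \qed
\end{proof}

Let $\mathcal R_\Sigma$ be the set of roles in $\mathcal R$ whose name is in $\Sigma$. Let $\mathsf{Lit}(t)$ be the conjunction of the literals over $\Sigma$ that are true according to $t$. Fig.~\ref{fig:J} defines $J$. It uses only names from $\Sigma$ and roles from $\mathcal R_\Sigma$.

\begin{figure}[ht]
\hrule
\begin{align*}
J^0(t,o)&=\mathsf{Lit}(t)\\
J^{k+1}(t,o)&=\mathsf{Lit}(t)\sqcap\bigsqcap_{S\in\mathcal R_\Sigma}\Split\big(S,t,o,(P^{k,t,S}_w)_w\big)\\
P^{k,t,S}_w&=\bigsqcup\{J^k(t',o[t,S]) : t'\in\Theta,\ v_S(t')=w\}\\
J&=\bigsqcup\{J^K(t,0) : t\in\Theta,\ C_1\in t\}
\end{align*}
\hrule
\caption{The circuit $J$. Here $t\in\Theta$, $o$ is an offset for side $1$, and $k<K$.}\label{fig:J}
\end{figure}

\subsection{The Compressed Cut}\label{sec:cut}

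Let $E$ be any $\ALCQI$ circuit with $s$ gates and numbers at most $B\geq1$. We construct $E^\circ$ such that $d\in(E^\circ)^\I$ iff $d\Vdash E$, for all $\I$ and $d$.

List the modal gates of $E$ as $G_i=\exists^{\geq m_i}S_i.F_i$, so that $F_i$ is a Boolean combination of concept names and gates $G_j$ with $j<i$. Let $W_i(d)$ be the set of $S_i$-arcs that start at $d$ and satisfy $F_i$. Stage $i$ builds concepts $L_i$ and $L_i^+$ whose ordinary extensions are to be
\begin{equation}\label{eq:L}
L_i^\I=\{d:|W_i(d)|\geq m_i\},\qquad (L_i^+)^\I=\{d:|W_i(d)|\geq m_i+1\}.
\end{equation}
Given (\ref{eq:L}), we have $d\Vdash G_i$ iff $d\in L_i^\I$. For an arc $\alpha$ ending in $e$, fine-tuning takes the form
\begin{equation}\label{eq:tune}
\alpha\Vdash G_i\quad\text{iff}\quad e\in(L_i^+)^\I\ \text{ or }\ \big(e\in L_i^\I\text{ and }\bar\alpha\notin W_i(e)\big).
\end{equation}
For a Boolean combination $F$ of concept names and modal gates, $F^\circ$ is obtained by replacing each outermost $G_j$ by $L_j$. This defines $E^\circ$.

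Consider stage $i$, and assume (\ref{eq:L}) for all $j<i$. The \emph{state} $\sigma_i(d)$ lists the truth values at $d$ of the concept names of $E$ and of $L_j,L_j^+$ for $j<i$. It is a number of at most $2s$ bits. An arc starting at $e$ is \emph{tight at $j$} if it belongs to $W_j(e)$ and $|W_j(e)|=m_j$. It is \emph{$i$-tight} if it is tight at some $j<i$. We have three facts.
\begin{enumerate}
\item[(F1)] For a fixed role $R$, whether an arc $(d,R,e)$ satisfies $F_i$, and whether it is $i$-tight, are Boolean functions of $\sigma_i(d)$ and $\sigma_i(e)$ with circuits of size $O(s)$. To see this, evaluate (\ref{eq:tune}) for $j=1,\dots,i-1$ on the arc and its reverse in parallel.
\item[(F2)] At most $sB$ arcs starting at a given element are $i$-tight.
\item[(F3)] If $\alpha$ ends in $e$ and $\bar\alpha$ is not $i$-tight, then $\alpha\Vdash F_i$ iff $e\in(F_i^\circ)^\I$. Indeed, the right side of (\ref{eq:tune}) then reduces to $e\in L_j^\I$ for each $j<i$.
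\end{enumerate}

A plain cut would branch on all states of $d$. Instead we describe $W_i$ by polynomially many \emph{rectangles}. A rectangle of stage $i$ is a pair $(U,V)$ of concepts. It \emph{covers} an arc $(d,S_i,e)$ if $d\in U^\I$ and $e\in V^\I$. Each rectangle has a \emph{rank} $1$, $2$ or $3$.

From now on $p$ ranges over $\Pi(2s,sB+1)$ and $a$ over the residues modulo $p$. The concept $H_{p,a}$ says that the state $\sigma_i$ is $a$ modulo $p$. For $r\in\{1,2\}$, a \emph{selector of rank $r$} is a concept $V\sqcap H_{p,a}$, where $(U,V)$ is a rectangle of rank $r$ from an earlier stage. Rectangles of rank $3$ give no selectors.

Put $R=S_i^-$. A selector $Q$ \emph{isolates} an arc $(e,R,d)$ if $d\in Q^\I$ and all $R$-neighbours of $e$ in $Q^\I$ have the state $\sigma_i(d)$. In that case $e$ can read this state bit by bit. Let $\varphi$ be a property of $R$-arcs, given as a Boolean circuit in the states of the start and the end. With $b$ ranging over the concepts listed in a state, put
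\[\Read(Q,\varphi)=\exists R.Q\ \sqcap\ \bigsqcap_b\big(\forall R.(Q\to b)\sqcup\forall R.(Q\to\neg b)\big)\ \sqcap\ \varphi\big((b)_b,(\exists R.(Q\sqcap b))_b\big).\]
This holds at $e$ iff $Q$ isolates some $R$-arc from $e$ with property $\varphi$. In that case every $R$-arc from $e$ into $Q^\I$ has property $\varphi$. The rectangles of stage $i$ are given in Fig.~\ref{fig:rect}. The properties used there are admissible by (F1).

\begin{figure}[ht]
\hrule\medskip
\begin{tabular}{l@{\quad}l}
rank $1$: & $\big(H_{p,a},\ F_i^\circ\sqcap\neg\bigsqcup_Q\Read(Q,\varphi_{p,a})\big)$ for all $p,a$,\\
 & where $Q$ ranges over all selectors, and $\varphi_{p,a}$ says that\\
 & the arc is $i$-tight and the state of its end is $a$ modulo $p$.\\[1ex]
rank $r+1$: & $\big(Q,\ \Read(Q,\psi)\big)$ for each selector $Q$ of rank $r\in\{1,2\}$,\\
 & where $\psi$ says that the reverse of the arc satisfies $F_i$.
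\end{tabular}
\medskip\hrule
\caption{The rectangles of stage $i$.}\label{fig:rect}
\end{figure}

Finally, apply Lemma~\ref{lem:sel} in the ordinary semantics, with role $S_i$ and bound $B+1$. The labels are the rectangles $(U,V)$ of stage $i$, with guard $U$, concept $V$ and weight $1$. Addition is capped at $B+1$. This gives concepts saying that at least $m_i$, respectively $m_i+1$, of the arcs starting here are covered. These are $L_i$ and $L_i^+$.

\subsection{Presburger Constraints}

For $\ALCP$ and $\ALCPI$ we keep Fig.~\ref{fig:J}, but need another construction of $\Split$ and another cut. Now the labels of unboundedly many continuations matter. We show that almost all of them can be chosen greedily.

\begin{lemma}\label{lem:greedy}
Let $\Lambda$ be a set of $N$ labels, each with a vector $v(\ell)\in\{0,1\}^\lambda$. In time $(N+\lambda)^{O(\lambda)}$ one can compute a list of total preorders on $\Lambda$ with these properties.
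\begin{enumerate}
\item[(a)] In each listed preorder, at most $2\lambda$ labels are tied with another label.
\item[(b)] Let finitely many items be given, each with a set of admissible labels. For every admissible labelling there are a listed preorder and an admissible labelling with the same vector sum, in which all but at most $N^2(\lambda+1)!$ items have a label that is minimal among their admissible ones.
\end{enumerate}
\end{lemma}

\begin{proof}
Enumerate $\Lambda$ as $\ell_0,\ell_1,\dots$ and put $h(\ell_i)=\Gamma^i$, where $\Gamma=(\lambda+1)!+1$. Each $c\in\mathbb R^\lambda$ orders the labels by $h(\ell)-c\cdot v(\ell)$. We list these preorders. They are the sign patterns of at most $N^2$ affine functions of $c$. There are $N^{O(\lambda)}$ of them, and they can be found by linear programming, adding one function at a time.

By Cramer's rule, a minimal linearly dependent family in $\{-1,0,1\}^\lambda$ has at most $\lambda+1$ members and satisfies a relation with non-zero integer coefficients of absolute value at most $\lambda!$. We use this twice.

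(a) Take a spanning forest of the tie relation. Suppose it has more than $\lambda$ edges. Then the differences $v(\ell')-v(\ell)$ along some of its edges satisfy a relation as above. On a tie, $h(\ell')-h(\ell)=c\cdot(v(\ell')-v(\ell))$, so the differences of $h$ satisfy the same relation. This gives $\sum_i z_i\Gamma^i=0$ with integers $|z_i|<\Gamma$, and so all $z_i$ are $0$. But $z_i\neq0$ at a leaf of the subforest used. Hence the forest has at most $\lambda$ edges.

(b) Among the admissible labellings with the given sum, choose one that minimises the total of $h$. Call $(\ell,\ell')$ \emph{heavy} if $\ell'$ is admissible for at least $(\lambda+1)!$ items labelled $\ell$. We claim that some $c$ satisfies
\[c\cdot(v(\ell')-v(\ell))\leq h(\ell')-h(\ell)\qquad\text{for all heavy }(\ell,\ell').\]
Otherwise Farkas' lemma gives multipliers $\mu_{\ell\ell'}\geq0$ on the heavy pairs with
\[\textstyle\sum\mu_{\ell\ell'}(v(\ell')-v(\ell))=0,\qquad\sum\mu_{\ell\ell'}(h(\ell')-h(\ell))<0.\]
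We may take $\mu$ on an extreme ray of the cone defined by $\mu\geq0$ and the equation. Its support is minimally dependent, so we may take $\mu$ integral with total at most $(\lambda+1)!$. By heaviness we can pick distinct items and relabel $\mu_{\ell\ell'}$ of them from $\ell$ to $\ell'$, for every pair. This keeps the vector sum and lowers the total of $h$, a contradiction.

In the preorder of $c$, an item with a non-minimal label $\ell$ therefore has an admissible $\ell'$ such that $(\ell,\ell')$ is not heavy. There are at most $N^2(\lambda+1)!$ such items. \qed
\end{proof}

We also use that an existential Presburger formula, with numbers in binary, can be converted in exponential time into an equivalent Boolean combination of linear inequalities and congruences \cite{HKMMZ24,CMS24}.

\begin{lemma}\label{lem:psplit}
For $\ALCPI$, the concept $\Split$ can be built on top of the $P_w$ in time $2^{\poly(n)}$. Its new modal constraints are all on the role $S$.
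\end{lemma}

\begin{proof}
For a continuation let $X$ be the set of those $w$ for which it satisfies $P_w$. We add the conjunct $\forall S.\bigsqcup_wP_w$, and may then assume $X\neq\emptyset$.

Apply Lemma~\ref{lem:greedy} to the labels $w\in\{0,1\}^\lambda$. For a listed preorder, let $\tau(X)$ be the set of minimal members of $X$. It is a singleton or a set of tied labels, so $\tau$ has at most $2^\lambda+4^\lambda$ values. Apply the lemma again, now to the labels $(V,w)$ with vector $w$, where $V$ is a value of $\tau$ and $w\in V$. The admissible labels are those with $V=\tau(X)$. For a preorder in this second list, let $g(X)$ be the set of $w$ for which $(\tau(X),w)$ is minimal among them. Call each function $g$ obtained in this way a \emph{policy}. We have:
\begin{itemize}
\item There are $2^{\poly(n)}$ policies, and $\emptyset\neq g(X)\subseteq X$.
\item The statement $g(X)=V$ is a Boolean combination $G_V$ of the $P_w$ with $2^{O(\lambda)}$ gates.
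\item The non-singleton values $V_1,\dots,V_r$ of $g$ satisfy $\sum_i|V_i|\leq2\lambda$. This follows from (a), since they come from disjoint sets of tied labels.
\item Any labelling can be changed, keeping its sum, so that for some policy all but at most $B=2^{\poly(n)}$ continuations have a label in $g(X)$. For this apply (b), and then apply (b) again to the continuations whose label is in $\tau(X)$.
\end{itemize}

Fix a policy $g$ and a labelled set $Y$ of at most $B$ exceptional continuations. Give a member of $Y$ with label $w$ a weight in $\mathbb Z^\lambda\times\mathbb Z^r$. The weight is $(w-w_0,0)$ if $g(X)=\{w_0\}$, and $(w,\mathbf e_i)$ if $g(X)=V_i$, where $\mathbf e_i$ is the $i$-th unit vector. Let $(x,y)$ be the total weight. If all other continuations take labels in $g(X)$, the possible sums of all labels are exactly
\begin{equation}\label{eq:sum}
x+\sum_w(\#S.G_{\{w\}})\,w+\sum_{i\leq r}\sum_{w\in V_i}z_{i,w}\,w,
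\end{equation}
where the $z_{i,w}$ are natural numbers with $\sum_{w\in V_i}z_{i,w}=\#S.G_{V_i}-y_i$.

So $\Split$ is the disjunction, over all $g$ and all $(x,y)\in[-B,B]^{\lambda+r}$, of the conjunction of two statements. The first is that some $Y$ has total weight $(x,y)$. It is given by Lemma~\ref{lem:sel}, with labels $(V,w)$, concepts $G_V\sqcap P_w$ and weights modulo $2B+1$. The second is that $o_S$ plus some sum (\ref{eq:sum}) fits $(t,S)$. This is an existential Presburger formula of size $\poly(n)$ in $\lambda+r$ free variables. They stand for the coordinates of $\sum_w(\#S.G_{\{w\}})\,w$ and for the terms $\#S.G_{V_i}$. Eliminate the quantifiers and substitute these terms. \qed
\end{proof}

For $\ALCPI$ we use the plain cut.

\begin{lemma}\label{lem:plain}
From an $\ALCPI$ circuit $E$ of size $s$ one can compute in time $2^{O(s)}$ a circuit $E^\circ$ over the same names such that $d\in(E^\circ)^\I$ iff $d\Vdash E$.
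\end{lemma}

\begin{proof}
Process the modal gates $G_i$ in order. Let $G_i$ compare $\sum_j a_j\,\#S.F_j$ with $b$, and put $a=\sum_j|a_j|$. The \emph{value} of $G_i$ at an element $d$ is this sum, evaluated at $d$ in the successor semantics. We reduce it modulo $q$ for a congruence, and clip it to $[b-a-1,\,b+a]$ for an inequality. The value determines whether $d\Vdash G_i$. Together with the truth values of the $F_j$ at $\bar\alpha$, it also determines whether $\alpha\Vdash G_i$, for any arc $\alpha$ ending in $d$.

Let the state of $d$ list its concept names and the values of the gates before $G_i$. There are $2^{O(s)}$ states, and by induction each is defined by a concept. As in (F1), whether $(d,S,e)\Vdash F_j$ depends only on the states $x$ of $d$ and $y$ of $e$. Let $F_j^x$ be the disjunction of the states $y$ for which it holds. At an element in state $x$, the value of $G_i$ is determined by the ordinary term $\sum_j a_j\,\#S.F_j^x$. This defines the states of the next stage. Finally, $E^\circ$ is a disjunction of states of the last stage. \qed
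\end{proof}

\section{Correctness}

The first two subsections apply to all four logics.

\subsection{Completeness}

\begin{lemma}\label{lem:compl}\emph{\textbf{(Completeness)}}
If $\I\models\T$ and $d\in C_1^\I$, then $d\Vdash J$.
\end{lemma}

\begin{proof}
We show by induction on $k$ that $\pi\Vdash J^k(\tp_1(e),o^1_\pi)$ for every position $\pi$ ending in $e$. Clearly $\mathsf{Lit}(\tp_1(e))$ holds. For the step, give each continuation $(e,S,f)$ the label $v_S(\tp_1(f))$. Its offset for side $1$ is $o[\tp_1(e),S]$, so it satisfies the required concept by induction. The labels and $(o^1_\pi)_S$ add up to the true counts at $e$, which fit $(\tp_1(e),S)$. Now take $\pi=d$ and $k=K$. \qed
\end{proof}

\subsection{Soundness}

\begin{lemma}\label{lem:sound}\emph{\textbf{(Soundness)}}
If $\I\models\T$ and $d\Vdash J$, then $d\in C_2^\I$.
\end{lemma}

\begin{proof}
Let $\pi$ be an element or an arc with a role from $\mathcal R_\Sigma$, and let $\pi$ end in $e$. Let $t\in\Theta$, and let $o$ be an offset for side $1$ that is zero on all roles whose name is not in $\Sigma$. Put $u=(t,\tp_2(e))$. We show by induction on $k$:
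\[\text{if }\pi\Vdash J^k(t,o),\text{ then }\big(u,(o,o^2_\pi)\big)\text{ is a $k$-good context.}\]
The conjunct $\mathsf{Lit}(t)$ makes $u$ a joint type, which settles $k=0$. For the step from $k$ to $k+1$, let $S\in\mathcal R$.

\emph{The name of $S$ is in $\Sigma$.} By the meaning of $\Split$, each continuation $\alpha=(e,S,f)$ of $\pi$ has a type $t_\alpha\in\Theta$ with $\alpha\Vdash J^k(t_\alpha,o[t,S])$, and $o_S+\sum_\alpha v_S(t_\alpha)$ fits $(t,S)$. By induction the contexts $((t_\alpha,\tp_2(f)),o[u,S])$ are $k$-good. On side $2$, the vectors of the $\tp_2(f)$ and $(o^2_\pi)_S$ add up to the true counts at $e$. So the types $(t_\alpha,\tp_2(f))$ form the required family.

\emph{The name of $S$ occurs on one side only.} If this is side $1$, choose an element $e'$ of a model of $\T$ with $\tp_1(e')=t$. If it is side $2$, let $e'=e$. Take the family of the joint types of all $S$-neighbours $f$ of $e'$. The contexts $(\tp(f),o[\tp(e'),S])$ are good by Lemma~\ref{lem:real}(a). The other side has no constraints on $S$ or $S^-$. Hence $o[\tp(e'),S]=o[u,S]$, and the sum of the family fits $(u,S)$. The offset $(o,o^2_\pi)$ is zero at $S$, so the family is as required.

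Now let $d\Vdash J^K(t,0)$ with $C_1\in t$. Then $((t,\tp_2(d)),0)$ is good. By Lemma~\ref{lem:real}(b), this joint type is realised in a model of $\T$. Since $\T\models C_1\sqsubseteq C_2$, we get $C_2\in\tp_2(d)$. \qed
\end{proof}

\subsection{Correctness of the Compressed Cut}

We use the notation of Section~\ref{sec:cut}. On each pair of an arc and its reverse, whichever becomes tight first is caught by a selector of rank $1$, and the other by a selector of rank at most $2$. This is why three ranks suffice.

\begin{lemma}\label{lem:cover}\emph{\textbf{(Covering)}}
The following hold at every stage $i$, in every interpretation.
\begin{enumerate}
\item[(a)] Every $S_i$-arc covered by a rectangle of stage $i$ satisfies $F_i$.
\item[(b)] Every $S_i$-arc $\alpha$ that satisfies $F_i$ is covered by a rectangle of stage $i$. The rank can be chosen to be $1$ if $\bar\alpha$ is not $i$-tight, and at most $2$ if $\alpha$ is not $i$-tight.
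\item[(c)] Equation (\ref{eq:L}) holds for $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $i$. Recall that $R=S_i^-$.

\smallskip\noindent\emph{Claim. Every $i$-tight arc $\beta=(e,R,d)$ is isolated by a selector. If $\bar\beta$ is not $i$-tight, the selector can be chosen of rank $1$.}

\smallskip
Let $j<i$ be least such that $\beta$ is tight at $j$. Then $S_j=R$ and $\beta\Vdash F_j$, and $\beta$ is not $j$-tight. By (b) at stage $j$, it is covered by a rectangle $(U,V)$ of that stage with rank at most $2$. If $\bar\beta$ is not $i$-tight, then it is not $j$-tight, and we can take rank $1$.

We have $e\in U^\I$. By (a) at stage $j$, every $R$-arc from $e$ into $V^\I$ belongs to $W_j(e)$. Since $|W_j(e)|=m_j$, there are at most $B$ such arcs. Choose $p$ that separates the distinct states $\sigma_i$ of their ends, and let $a=\sigma_i(d)\bmod p$. Then $V\sqcap H_{p,a}$ isolates $\beta$. This proves the claim.

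\smallskip
Now let $\alpha=(d,S_i,e)$ and $\beta=\bar\alpha$.

(a) Suppose $(Q,\Read(Q,\psi))$ covers $\alpha$. Then $\beta$ is an $R$-arc from $e$ into $Q^\I$, so it has property $\psi$. That is, $\alpha\Vdash F_i$.

Suppose the rectangle of rank $1$ for $p,a$ covers $\alpha$. If $\beta$ were $i$-tight, it would have property $\varphi_{p,a}$, and by the claim some $Q$ would isolate it. Then $\Read(Q,\varphi_{p,a})$ would hold at $e$, which the rectangle forbids. So $\beta$ is not $i$-tight. Since $F_i^\circ$ holds at $e$, (F3) gives $\alpha\Vdash F_i$.

(b) Let $\alpha\Vdash F_i$. First suppose $\beta$ is not $i$-tight. Then $F_i^\circ$ holds at $e$ by (F3). By (F2) there are at most $sB$ $i$-tight $R$-arcs from $e$. By (F1) none of them ends in an element with state $\sigma_i(d)$. Choose $p$ that separates $\sigma_i(d)$ from the states of their ends, and let $a=\sigma_i(d)\bmod p$. No $R$-arc from $e$ has property $\varphi_{p,a}$. So the rectangle of rank $1$ for $p,a$ covers $\alpha$.

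Now suppose $\beta$ is $i$-tight. By the claim some selector $Q$ isolates $\beta$, and $Q$ has rank $1$ if $\alpha$ is not $i$-tight. As $\beta$ has property $\psi$, the rectangle $(Q,\Read(Q,\psi))$ covers $\alpha$. Its rank is one more than that of $Q$.

(c) By (a) and (b), the covered arcs starting at $d$ are exactly those of $W_i(d)$. Now use Lemma~\ref{lem:sel}. \qed
\end{proof}

\section{Complexity}

\subsection{Upper Bounds}

\begin{lemma}\label{lem:cut}\emph{\textbf{(Polynomial Cut)}}
From an $\ALCQI$ circuit $E$ with $s$ gates and numbers at most $B$, one can compute in time $\poly(s,B)$ an $\ALCQI$ circuit $E^\circ$ over the same names such that $d\in(E^\circ)^\I$ iff $d\Vdash E$, for all $\I$ and $d$.
\end{lemma}

\begin{proof}
Correctness is Lemma~\ref{lem:cover}(c). Let $h=\poly(s,B)$ be the number of pairs $(p,a)$. There are at most $s$ stages, and each has $h$ rectangles of rank $1$. So each stage has at most $sh^2$ selectors of rank $1$, and as many rectangles of rank $2$. Hence it has at most $s^2h^3$ selectors of rank $2$, and as many rectangles of rank $3$. Each selector, each rectangle and each of $L_i,L_i^+$ adds polynomially many gates to those already built. \qed
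\end{proof}

\begin{theorem}\label{thm:main}
For an interpolation problem of size $n$ in $\ALCQI$ or $\ALCQ$, with general Tboxes and numbers in binary, a circuit for an interpolant can be computed in time $2^{O(n)}$.
\end{theorem}

\begin{proof}
The set $\Theta$ is computed by Lemma~\ref{lem:real}. There are $2^{O(n)}$ concepts $J^k(t,o)$. By Lemma~\ref{lem:split}, the circuit $J$ is built in time $2^{O(n)}$ and has numbers at most $2^n+1$. By Lemma~\ref{lem:cut}, $J^\circ$ is built in time $2^{O(n)}$. It is an interpolant by Lemmas~\ref{lem:compl} and~\ref{lem:sound}. For $\ALCQ$ the circuit $J$ has no inverse roles and is itself an interpolant. \qed
\end{proof}

\begin{corollary}
Let an $\ALCQI$ concept $C$ be implicitly definable from a signature $\Sigma$ w.r.t.\ an $\ALCQI$ Tbox $\T$, and let $n$ be the size of $C$ and $\T$. An $\ALCQI$ concept $I$ over $\Sigma$ with $\T\models C\equiv I$ can be computed as a circuit in time $2^{O(n)}$. Written out, it has size $2^{2^{O(n)}}$.
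\end{corollary}

\begin{proof}
Let $\T',C'$ be copies of $\T,C$ in which the names outside $\Sigma$ are renamed. Implicit definability means $\T\cup\T'\models C\sqsubseteq C'$. Take an interpolant $I$ and undo the renaming in the two entailments. \qed
\end{proof}

\begin{theorem}\label{thm:pres}
Every interpolation problem in $\ALCP$ or $\ALCPI$ has an interpolant. A circuit for one can be computed in time $2^{\poly(n)}$ for $\ALCP$, and in time $2^{2^{\poly(n)}}$ for $\ALCPI$.
\end{theorem}

\begin{proof}
Argue as for Theorem~\ref{thm:main}, with Lemmas~\ref{lem:psplit} and~\ref{lem:plain} in place of Lemmas~\ref{lem:split} and~\ref{lem:cut}. \qed
\end{proof}

\subsection{Lower Bounds}

Let $n\geq2$ and $N=2^n-1$. The concept names $D_1,\dots,D_n$ give each element a \emph{counter} between $0$ and $N$, with $D_1$ as the lowest bit. Add the axioms $Z_0\equiv\top$ and $Z_j\equiv Z_{j-1}\sqcap\neg D_j$. Then $Z=Z_n$ says that the counter is $0$. At an element with a positive counter, the concept
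\begin{align*}
\Dec(\rho,C)=\bigsqcap_{j}\Big(&\big((D_j\leftrightarrow\neg Z_{j-1})\to\forall\rho.(C\to D_j)\big)\\
\sqcap\ &\big((D_j\leftrightarrow Z_{j-1})\to\forall\rho.(C\to\neg D_j)\big)\Big)
\end{align*}
says that the counter of every $\rho$-neighbour in $C$ is one less. Let $\T_0$ consist of the axioms for the $Z_j$, the axiom $\neg Z\sqsubseteq\Dec(S,\top)$, and
\[Y\equiv(Z\sqcap A)\sqcup(\neg Z\sqcap\exists S.Y),\qquad Y^+\equiv(Z\sqcap\exists S.A)\sqcup(\neg Z\sqcap\exists S.Y^+).\]
Put $X_0=A$ and $X_{k+1}=\exists S.X_k$. In a model of $\T_0$, at an element with counter $k$, the name $Y$ is equivalent to $X_k$ and $Y^+$ is equivalent to $X_{k+1}$. Below, a prime denotes a copy in which all concept names other than $A$ and $M$ are renamed.

The usual counter argument shows that Theorem~\ref{thm:main} is optimal. Take the Tboxes $\T_0,\T_0'$ and the concepts $\bigsqcap_jD_j\sqcap Y$ and $\bigsqcap_jD_j'\to Y'$. This problem has size $O(n)$. An interpolant must distinguish an $S$-path of length $N$ that ends in $A$ from the same path without $A$. In each of the four logics it needs modal depth $N$, and hence at least $N$ gates.

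For Presburger constraints with inverse roles, a further exponential is unavoidable.

\begin{theorem}\label{thm:lower}
For each $n\geq2$ there is an $\ALCPI$ interpolation problem of size $O(n)$ all of whose interpolants have at least $2^{2^n-1}$ gates. Besides number restrictions with numbers at most $2$, the problem needs only parity constraints, or alternatively only comparisons of two counts.
\end{theorem}

\begin{proof}
Throughout, let $\Odd(\rho,C)$ stand for one of
\[\#\rho.C\equiv1\pmod 2\qquad\text{and}\qquad\#\rho.(C\sqcap M)\neq\#\rho.(C\sqcap\neg M).\]
Call the instances of $M$ \emph{marked}. Call a finite set \emph{balanced} if exactly half of it is marked. In both versions, $\Odd$ is false when the counted set is balanced, and true when it is a balanced set with one member removed.

Let $\rho_k$ be $R$ for even $k$ and $R^-$ for odd $k$. Define $g_0=\top$,
\[g_k=\big(X_k\sqcap\Odd(\rho_k,X_k\sqcap g_{k-1})\big)\sqcup\big(\neg X_k\sqcap\Odd(\rho_k,\neg X_k\sqcap g_{k-1})\big),\]
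and $E=\Odd(R,g_N)$. The proof has three steps.

\smallskip
(1) \emph{The problem.} Both sides will compute $E$ in the successor semantics. Take concept names $G$ and $\Phi_0,\dots,\Phi_3$, with indices read modulo $4$. Let $\T_1$ extend $\T_0$ by $Z\sqsubseteq G$, by pairwise disjointness of the $\Phi_j$, and, for $j=0,\dots,3$, by
\begin{align*}
\Phi_j\sqcap\neg Z\ \sqsubseteq\ &\exists^{\leq1}\rho_j.\neg\Phi_{j-1}\ \sqcap\ \Dec(\rho_j,\Phi_{j-1})\ \sqcap\ (G\leftrightarrow\Psi_j),\quad\text{where}\\
\Psi_j\ =\ &\big(Y\sqcap\Odd(\rho_j,\Phi_{j-1}\sqcap Y^+\sqcap G)\big)\\
&\sqcup\big(\neg Y\sqcap\Odd(\rho_j,\Phi_{j-1}\sqcap\neg Y^+\sqcap G)\big).
\end{align*}
Put $\Root=\neg\Phi_2\sqcap\forall R.(\Phi_3\sqcap\bigsqcap_jD_j)$, and
\[\T_2=\T_1',\qquad C_1=\Root\sqcap\Odd(R,G),\qquad C_2=\Root'\to\Odd(R,G').\]

In a model of $\T_1$, let $\alpha=(d,\rho_k^-,e)$ be an arc such that $e$ has counter $k$, $e$ is in $\Phi_k$, and $d$ is not in $\Phi_{k-1}$. We claim that $e$ is in $G$ iff $\alpha\Vdash g_k$. This is clear for $k=0$. For $k>0$, the element $d$ is the only $\rho_k$-neighbour of $e$ outside $\Phi_{k-1}$. So the $\rho_k$-continuations of $\alpha$ are exactly the $\rho_k$-arcs from $e$ into $\Phi_{k-1}$. Their ends have counter $k-1$, and $e$ is not in $\Phi_{k-2}$, so the induction hypothesis applies to them. Moreover, $Y$ at $e$ and $Y^+$ at these ends both mean $X_k$, which has the same meaning in the two semantics. Hence $\Psi_k$ holds at $e$ iff $\alpha\Vdash g_k$, and the claim follows.

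We have $N\equiv3\pmod4$. So an instance $d$ of $\Root$ satisfies $\Odd(R,G)$ iff $d\Vdash E$. The same holds for the primed copy. Therefore $\T_1\cup\T_2\models C_1\sqsubseteq C_2$.

\smallskip
(2) \emph{The test trees.} Let $\mu=(2^N)!$. For $y\in\{0,1\}^N$ and $z:\{0,1\}^N\to\{-\mu,\dots,\mu\}$ we define an infinite, finitely branching tree $\I(y,z)$. Each \emph{main node} is upper or lower, is marked or not, and has a string in $\{0,1\}^N$. The main nodes form a tree whose edges are $R$-edges from upper to lower nodes.
\begin{itemize}
\item The root is upper and marked, and has string $y$. For each string $x$ it has $\mu+z(x)$ marked and $\mu$ unmarked $R$-neighbours with string $x$.
\item Every other main node has, \emph{counting its parent}, exactly $\mu$ marked and $\mu$ unmarked main neighbours with each string.
\item A main node with string $x$ starts its own $S$-path of $N$ further nodes. The $k$-th of these is in $A$ iff $x_k=1$. No other nodes are in $A$, and path nodes are unmarked.
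\end{itemize}

Let $k\leq N$, and let $\alpha=(d,\rho_k^-,e)$ be an arc pointing away from the root. Then $\alpha\Vdash g_k$ iff the strings of $d$ and $e$ agree in positions $1,\dots,k$. This is trivial for $k=0$. For $k>0$, the main neighbours of $e$ that agree with $e$ in these positions form a balanced set. By induction, the relevant $\Odd$ in $g_k$ counts exactly the members of this set other than $d$. So it holds iff $d$ is in the set.

Thus at the root, $E$ counts the $R$-neighbours with string $y$. It is false if $z=0$, and true if $z(y)$ is odd.

Each tree expands to a model of $\T_1\cup\T_2$ whose root satisfies $\Root$ and $\Root'$. For $0\leq k\leq N$, give the main nodes at distance $N+1-k$ from the root the counter $k$ and the name $\Phi_k$. Give the other main nodes the counter $0$. No other nodes get a name $\Phi_j$. Along $S$-paths let the counter decrease until it reaches $0$. Define $Y$, $Y^+$ and $G$ from the axioms by induction on the counter, and treat the primed names alike. By step (1), every interpolant is false at the root of $\I(y,0)$, and true at the root of $\I(y,z)$ whenever $z(y)$ is odd.

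\smallskip
(3) \emph{The rank argument.} The \emph{kind} of a main node consists of its side (upper or lower), its mark and its string. The kind of a path node consists of the kind of its main node and its distance from that node. In the trees $\I(y,0)$, the kind of a node determines its concept names and, for each role, its number of neighbours of each kind. None of this depends on $y$. So each concept $F$ over $\Sigma$ has a set $[F]$ of kinds such that, in every $\I(y,0)$, it holds exactly at the nodes with a kind in $[F]$.

Suppose an interpolant $I$ has fewer than $2^N$ gates. For each subconcept $F$ of $I$ consider the equation
\[\sum\{z(x):(\text{lower},\text{marked},x)\in[F]\}=0.\]
These are fewer than $2^N$ homogeneous $0/1$-equations in $2^N$ unknowns. By Cramer's rule they have a non-zero integer solution $z$ with entries of absolute value at most $\mu$. After dividing by the greatest common divisor, some entry $z(y)$ is odd.

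By induction, each subconcept $F$ of $I$ holds in $\I(y,z)$ exactly at the nodes with a kind in $[F]$. Indeed, the only numbers of neighbours that differ from those in $\I(y,0)$ are those of the $R$-neighbours of the root. By the equations, this leaves every count $\#R.F$ at the root unchanged. So $I$ has the same truth value at the roots of $\I(y,0)$ and $\I(y,z)$. This contradicts step (2). \qed
\end{proof}

Step (3) uses only that a modal constraint is a function of the counts of its fillers. So the bound remains true if interpolants may apply arbitrary predicates to counts. The concept $E$ has a circuit of size $O(N)$, and step (3) applies equally to any $E^\circ$. Hence the exponential cost in Lemma~\ref{lem:plain} is necessary.

\section{Summary and Related Work}

The starting point of this work is Ding's procedure \cite{Din07}. Our offsets and Lemma~\ref{lem:real} recast its cut-sets and fine-tuning, and they use the algebraic treatment of counting in \cite{OK99} and counters like those in \cite{Tob01}. The ExpTime bound for $\ALCQI$ satisfiability is in \cite{Tob01}. Modal logics with Presburger constraints were studied in \cite{DL10}, and an ExpTime bound for satisfiability with inverse roles is given in \cite{LT24}. We claim no novelty for these decision results.

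The closest work on interpolation is by ten Cate, Franconi and Seylan \cite{CFS13}. Theorem~\ref{thm:main} and its corollary extend their doubly exponential bound, and the exponential bound for circuits recorded in \cite{JKK25}, to $\ALCQI$. Building interpolants along a type elimination is standard \cite{JKW26}. Jung, Ko{\l}odziejski and Wolter compute $\mathcal{ALC}$ interpolants under $\ALCQ$ Tboxes \cite{JKW25}, and interpolants for graded hybrid logics without converse \cite{JKW26}. In those settings interpolants need not exist, and the bounds are higher. They also state in \cite{JKW26}, without proof, that their exponential circuit bound for the case of shared nominals extends to their graded logics. So for $\ALCQ$ alone, our contribution is a proof that covers binary numbers. Separators without counting are the subject of \cite{KTWZ25}.

The successor semantics is a logical form of non-backtracking message passing \cite{PRK23}. Simulations between models of message passing are known for graphs of bounded degree \cite{HJK15}, and non-uniformly in the size of the graph \cite{GR24}. The bound in Lemma~\ref{lem:cut} depends on neither the degree nor the size. Fingerprints, rectangle covers and rank arguments are borrowed from hashing and communication complexity \cite{FKS84,KN97}. Lemma~\ref{lem:greedy} is an exchange argument in the style of the proximity theorem of \cite{CGST86}.

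In summary, we have shown (1) that the cut on inverse roles can be compressed to a size polynomial in the circuit and in the values of its numbers, (2) that interpolants and explicit definitions in $\ALCQI$ can be computed as circuits in exponential time, for either coding of numbers, and (3) that under Presburger constraints on finitely many neighbours, inverse roles raise the worst-case circuit size of interpolants from exponential to doubly exponential. Fingerprints use concepts both positively and negatively. So our construction gives no bound for Lyndon interpolants or for logics with fixpoints, and we leave these open.

\end{document}
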